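# Which Networks Weakly Identify Social Interactions? A Classification for Undirected Networks with Comparable, Growing Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study the linear-in-means model with contextual effects, group fixed effects, one i.i.d. covariate and errors with an unknown bounded covariance matrix. The network is undirected and unweighted. Its $n$ individuals have degrees of a common order $d$, with $d\to\infty$ and $d=o(n)$. The minimax mean squared error for the endogenous effect is then at least of order $d/n$, and I call identification weak when it is of larger order. This paper determines all network sequences for which this happens. Up to subsequences, complete groups and a vanishing share of links, there are three families: quasi-random networks; unions of slightly overlapping cliques of equal degree-weighted size; and collections of complete bipartite, balanced complete multipartite or core–periphery groups with a common negative eigenvalue. Away from these families, one friends-of-friends instrument attains the order $d/n$. The main step is a finite-sample theorem that derives overlapping cliques from the spectrum, with a linear error bound. In regular networks with $o(n/d)$ groups, weak identification forces the clustering coefficient to approach the set $\{0,1,1/2,1/3,\dots\}$.

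## 1 Introduction

This paper asks which networks make the endogenous social effect hard to estimate. Manski (1993) shows that endogenous and contextual effects cannot be separated when individuals respond to the mean of their group. Lee (2007) restores identification through variation in group sizes. Bramoullé, Djebbari and Fortin (2009) restore it through intransitive triads, and De Giorgi, Pellizzari and Redaelli (2010) through partially overlapping peer groups.

Each strategy may deliver very little information, a concern stressed by Gibbons and Overman (2012). Tchuente (2019) gives this concern a spectral form. He observes that identification fails when the interaction matrix has two distinct eigenvalues. He argues that it is weak when this is nearly true, as with large groups or highly transitive networks. This leaves a basic question open. Are these the only weak cases, and if not, what are the others?

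I answer the question for undirected, unweighted networks with degrees of a common order $d\to\infty$, an i.i.d. covariate and unknown error correlation. The benchmark is a mean squared error of order $d/n$, the best order available at that degree. Proposition 3, the main result, shows that when $d=o(n)$ this benchmark is missed in exactly three situations, up to subsequences, complete groups and a vanishing share of links.

1. The network is quasi-random within groups.
2. The network is a union of cliques, which I call teams. The teams overlap little and have equal degree-weighted size.
3. Every group is complete bipartite, balanced complete multipartite, or core–periphery, and these groups share one negative eigenvalue.

No model of network formation is assumed. The second family is the balanced version of the overlapping peer groups design, which is a standard remedy for the reflection problem. The third family arises from group fixed effects.

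Transitivity turns out to be a poor guide to identification strength. A regular network with clustering coefficient near $1/2$ can be completely unidentified. Yet every regular network with growing degree, $o(n/d)$ groups and clustering coefficient near $3/4$ attains the benchmark.

The recent literature studies particular classes of networks or the effect of degree. Hayes and Levin (2024) give lower bounds on estimation error of order $\sqrt{d/n}$. Wang and Jadbabaie (2025) derive rates for two-stage least squares (2SLS) in nearly regular networks, assuming that triangles are rare. Canen and Chadha (2026) analyze Erdős–Rényi networks. These papers go from a given structure to weak identification. The difficult direction here is the reverse one. My reduction of the statistical problem to a spectral quantity (Proposition 1) uses standard tools. The contribution lies in Propositions 2 and 3.

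The closest mathematical work concerns graphs with exact regularity properties. The three families resemble Neumaier's (1979) classification of strongly regular graphs. Metsch (1991) and Babai and Wilmes (2016) find a system of cliques when every linked pair has the same number of common friends and every unlinked pair has few. Proposition 2 needs these conditions only in mean square, allows arbitrary positive degrees, and has a linear error. Its first step averages a count due to Spielman (1996). Lin (2026, Lemma 3.2) treats binary matrices very close to a scaled projection of fixed rank, and obtains disjoint blocks. Here the rank is unbounded and the blocks overlap. The inequality behind Proposition 4 is the large-degree form of a result of Harangi (2013).

Section 2 sets out the model. Section 3 links precision to the spectrum and states the classification. Section 4 turns to transitivity, and Section 5 concludes. All proofs are in the appendices.

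## 2 The Model

There are $n$ individuals in $\bar r\ge1$ groups $V_1,\dots,V_{\bar r}$ of sizes $m_1,\dots,m_{\bar r}$. The adjacency matrix $A$ is known, nonrandom, symmetric and binary, with zero diagonal. There are no links between groups, and a group need not be connected. Let $d_i$ be the degree of $i$, $D=\operatorname{diag}(d_i)$ and $W=D^{-1}A$. Outcomes satisfy

$$Y=\lambda WY+\beta_1X+\beta_2WX+\iota\gamma+u, \tag{1}$$

where $\iota$ is the $n\times\bar r$ matrix of group indicators. When $\bar r=1$, the fixed effect is an intercept.

**Assumption 1.** $1\le d\le d_i\le\kappa d$ for all $i$, where $\kappa$ is a fixed constant.

**Assumption 2.** The scalars $X_i$ are i.i.d. from a fixed law with variance one and a finite fourth moment. The errors satisfy $E(u\mid X)=0$ and $\operatorname{Var}(u\mid X)\preceq I$. The vector $\gamma$ is unrestricted and may depend on $X$. Finally, $|\lambda\beta_1+\beta_2|\ge1/2$ and $|\lambda|\le\bar\lambda$, for a fixed $\bar\lambda\in[1/4,1)$.

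The bound on $\lambda\beta_1+\beta_2$ is a uniform version of the usual relevance condition. It ensures that any weakness comes from the network. The precision that a network allows is measured by

$$\mathcal R=\inf_{\hat\lambda}\ \sup\ E(\hat\lambda-\lambda)^2 .$$

The infimum is over all estimators based on $(Y,X)$. The supremum is over all parameters and error laws satisfying Assumption 2.

The matrix $W$ is similar to the symmetric matrix $N=D^{-1/2}AD^{-1/2}$. Each column of $D^{1/2}\iota$ is an eigenvector of $N$ with eigenvalue one, and these directions are absorbed by the fixed effects. Let $P$ be the orthogonal projector onto their orthogonal complement. Let $\tau_1,\dots,\tau_{n-\bar r}\in[-1,1]$ be the eigenvalues of $N$ on the range of $P$.

## 3 Identification Strength and Network Structure

This section first expresses $\mathcal R$ through the eigenvalues. It then translates the spectral condition into a description of the links.

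### 3.1 Eigenvalues and Attainable Precision

Define

$$\Delta=\min_{a,b}\sum_i(\tau_i^2-a\tau_i-b)^2 .$$

This quantity is zero exactly when the $\tau_i$ take at most two values. It is a quantitative counterpart of Tchuente's eigenvalue count.

**Proposition 1.** *Under Assumptions 1 and 2,*

$$\frac{C_1}{1+\Delta}\le\mathcal R\le\frac{C_2}{1+\Delta},$$

*where $C_1,C_2>0$ depend only on $\kappa$, $\bar\lambda$ and the law of $X$. The upper bound is attained by degree-weighted within-group 2SLS with the single excluded instrument $W^2X$, truncated to $[-1,1]$. The lower bound already holds in the submodel $u=\rho Wu+\varepsilon$ with unknown $\rho$ and i.i.d. Gaussian $\varepsilon_i$.*

Further instruments or regularization therefore cannot improve the minimax order. Since $\Delta\le\operatorname{tr}N^2\le n/d$, no network does better than order $d/n$.

**Definition.** A sequence of networks is *weakly identified* if $\Delta=o(n/d)$.

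When $d=o(n)$, this is equivalent to $(n/d)\mathcal R\to\infty$. The definition then covers every sequence along which $\mathcal R$ stays bounded away from zero.

It will be convenient to write

$$F(a)=\sum_i\tau_i^2(\tau_i-a)^2,\qquad a^*=\frac{\sum_i\tau_i^3}{\sum_i\tau_i^2}\in[-1,1].$$

The value $a^*$ minimizes $F$, and Lemma 1 shows that $\Delta\le F(a^*)\le\Delta+8n/d^2$. For large $d$, weak identification thus means that the spectrum gathers at zero and at most one other point.

### 3.2 Overlapping Teams

Give individual $i$ the weight $w_i=1/d_i$, and let $w(Q)=\sum_{i\in Q}w_i$. If $Q$ is a large clique, $w(Q)$ is approximately the average share of a member's friends who belong to $Q$.

Let $\mathcal Q=(Q_1,\dots,Q_g)$ be a possibly empty list of sets of individuals, called teams. Let $\mu_{ij}$ be the number of teams containing both $i$ and $j$. Define

$$K_a(\mathcal Q)=\sum_{i,j}w_iw_j(A_{ij}-\mu_{ij})^2+\sum_t\big(w(Q_t)-a\big)^2+\sum_{s\ne t}w(Q_s\cap Q_t)^2 ,$$

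and $K(a)=\inf_{\mathcal Q}K_a(\mathcal Q)$. The first term is small when friends are essentially teammates. The second is small when the teams have weight near $a$. The third is small when they overlap little.

**Proposition 2.** *Let $C_0=2\cdot10^5$. For every undirected, unweighted network without isolated individuals and every $a\in(0,1]$,*

$$\frac{a^2}{C_0}K(a)\le\|N^2-aN\|_F^2\le8K(a). \tag{2}$$

*In particular, if Assumption 1 holds and $a^*>0$, then*

$$\frac{(a^*)^2}{C_0}K(a^*)-\bar r-\frac{8n}{d^2}\le\Delta\le8K(a^*). \tag{3}$$

For fixed $a$, the spectral and combinatorial distances in (2) have the same order. The constants do not depend on $n$, the degrees or the number of teams.

As an application, suppose that $\bar r$ is bounded and that $\mathcal R$ and $a^*$ are bounded below by positive constants. Then (3) shows that adding or deleting $O(n+d^2)$ links produces an exact union of teams. The total number of links is of order $nd$.

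**Example 1 (nets).** Fix $k\ge1$ and take $q>k$ with $q\equiv1\pmod{(k-1)!}$. Individuals are the points of $\mathbb Z_q^2$. Teams are the lines $\{(x,y):y-sx=c\}$ with slopes $s=0,\dots,k-1$, and teammates are linked. The degree is $k(q-1)$.

Lines of different slopes meet in exactly one point. Hence the $k$ operators that average over parallel lines are mutually orthogonal projections on the complement of the constants. On that complement, $A$ has eigenvalue $q-k$ with multiplicity $k(q-1)$, and all its other eigenvalues equal $-k$. With $\bar r=1$, therefore, $\Delta=0$. The case $k=1$ is the reflection problem with equal groups.

**Example 2.** Fix $\omega\in(0,1]$ and take $\lfloor\omega q\rfloor+1$ teams of size $q$. Each pair of teams shares one individual, who belongs to no other team. All remaining individuals belong to one team. Degrees are $q-1$ or $2(q-1)$, and $K(1-\omega/2)=O(1)$ while $n/d\to\infty$. With unequal degrees, the common team weight can thus take a continuum of values.

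### 3.3 The Classification of Weakly Identified Networks

Let $c_{ij}=\sum_kA_{ik}w_kA_{kj}$ be the weight of the common friends of $i$ and $j$, and let $v_r=\sum_{i\in V_r}d_i$. Under random matching within group $r$, the benchmark value of $c_{ij}$ is $d_id_j/v_r$.

A group is *complete* if all its pairs are linked. It is *complete $k$-partite* if it splits into $k$ nonempty parts and two members are linked exactly when they lie in different parts. Such a group is *balanced* if the part sizes differ by at most one. A group is *core–periphery* if two members are linked exactly when at least one belongs to the core.

A sequence of networks is of *type $a$* in the following cases.

- **Type $a=0$ (quasi-random).** The common-friend weights satisfy
$$\sum_r\sum_{i,j\in V_r}(c_{ij}-d_id_j/v_r)^2=o(nd).$$
This is a version of the common-neighbor condition of Chung, Graham and Wilson (1989).

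- **Type $a\in(0,1]$ (teams).** After discarding groups with $o(n)$ individuals in total, the groups fall into two sets. Those in the first set become complete after adding $o(nd)$ links in total. The subnetwork formed by the second set has teams, each within a group, with $K_a(\mathcal Q)=o(n/d)$.

- **Type $a\in[-1,0)$ (multipartite).** After discarding groups with $o(n)$ individuals in total, and adding or deleting $o(nd)$ links, every group is one of the following:
  - complete;
  - core–periphery with a periphery of size $\lfloor|a|m_r\rfloor$, if $a>-1$;
  - balanced complete $k$-partite, if $a=-1/(k-1)$ for an integer $k\ge3$;
  - complete bipartite, if $a=-1$.

**Proposition 3.** *Consider a sequence of networks satisfying Assumption 1 with $d\to\infty$. The number and sizes of the groups are otherwise arbitrary.*

1. *For each fixed $a\in[-1,1]$, $F(a)=o(n/d)$ if and only if the sequence is of type $a$.*
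2. *The sequence is weakly identified if and only if every subsequence has a further subsequence of some type $a\in[-1,1]$.*
3. *If no subsequence is of any type and Assumption 2 holds, then $\mathcal R$ is of exact order $d/n$. The 2SLS estimator of Proposition 1 attains this order.*

Large complete groups, as in Lee (2007), belong to every type. The failure of identification in complete bipartite networks with fixed effects was noted by Bramoullé, Djebbari and Fortin (2009). Proposition 3 places these examples in a list and shows that the list is exhaustive.

The value of $a$ must be common to almost all of the sample. For instance, suppose half of the individuals live in balanced complete bipartite groups and half in balanced complete tripartite groups, all of the same size. Each half is weakly identified on its own, but the pooled sample is not.

## 4 Transitivity and Weak Identification

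Consider $d$-regular networks. The clustering coefficient $\chi_n=\operatorname{tr}A^3/(nd(d-1))$ is the probability that two friends of an individual are linked. In an exact system of equal teams, everyone belongs to the same number $k$ of teams, and $\chi_n$ is near $1/k$. The next result gives the least information available between two such values.

**Proposition 4.** *Let the networks be $d$-regular, with $d\to\infty$ and $\bar r=o(n/d)$. Suppose that $\chi_n\to\chi\in[1/(k+1),1/k]$ for an integer $k\ge1$. Then*

$$\Big(\frac1k-\chi\Big)\Big(\chi-\frac1{k+1}\Big)\le\liminf\frac{d\Delta}{n}\le\limsup\frac{d\Delta}{n}\le1-\chi^2 .$$

*For every such $\chi$, some sequence with $\bar r=1$ attains the lower bound.*

The upper bound confirms Tchuente's claim for these networks: identification is weak when transitivity tends to one. The lower bound shows that the relation is not monotone. Every limit outside $\{0,1,1/2,1/3,\dots\}$ guarantees the best possible order of precision.

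## 5 Conclusion

For undirected networks with comparable and growing degrees, weak identification has three sources: quasi-randomness, balanced overlapping teams, and multipartite or core–periphery groups. Away from them, the simplest friends-of-friends estimator attains the best order available at the given degree. On them, no estimator attains that order uniformly when $d=o(n)$.

The classification does not cover directed or weighted links, dominant hubs or bounded degrees. Covariates that depend on the network, or known restrictions on the error covariance, can supply information that Assumption 2 does not provide.

## A Appendix: Notation

Sums over pairs, triples and quadruples of individuals are ordered and allow repeated indices. The weight of a set of tuples is the sum of the products of their members' weights.

Let $T=\operatorname{tr}N^2=\sum_{i,j}A_{ij}w_iw_j$. Under Assumption 1, $n/(\kappa d)\le T\le n/d$. The same bounds hold within a group, with $m_r$ in place of $n$. Also, $\sum_i\tau_i^j=\operatorname{tr}N^j-\bar r$.

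Let $p(t)=t^2-a_0t-b_0=(t-t_1)(t-t_2)$ attain the minimum defining $\Delta$, with $t_1,t_2\in[-1,1]$. If $\Delta>0$, the zeros lie there because $p$ is an orthogonal polynomial of a measure on $[-1,1]$. If $\Delta=0$, choose them among the $\tau_i$.

The inequality of Hoffman and Wielandt (1953) is used in the following form. For symmetric matrices $B$ and $B'$, the Euclidean distance between their ordered eigenvalue lists is at most $\|B-B'\|_F$.

## B Appendix: Lemmas

**Lemma 1.** *Under Assumption 1, $\Delta\le F(a^*)\le\Delta+8n/d^2$.*

**Proof of Lemma 1.** The first inequality is immediate. Put $n'=n-\bar r\ge n/2$. The normal equation $\sum_ip(\tau_i)=0$ gives

$$F(a_0)=\Delta+n'b_0^2,\qquad n'b_0=T-\bar r+a_0\bar r .$$

Since $|a_0|\le2$ and $\bar r\le T$, we have $|n'b_0|\le2T\le2n/d$. Finally, $F(a^*)\le F(a_0)$. ∎

**Lemma 2.** *Let $A$ be symmetric and binary, and let the $w_i$ be arbitrary positive weights. Define $c_{ij}$ and $K_1$ with these weights, and put $\mathcal E=\sum_{i,j}w_iw_j(c_{ij}-A_{ij})^2$. Then some list $\mathcal Q$ satisfies $K_1(\mathcal Q)\le C_0\mathcal E$.*

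**Proof of Lemma 2.** Let $S_{ij}=\{k:A_{ik}=A_{jk}=1\}$, so that $c_{ij}=w(S_{ij})$. Let $\varrho(S,S')$ be the weight of the symmetric difference of two sets. For any set $S$, define

$$g_S(i,j)=\begin{cases}1&\text{if }A_{ij}=0,\\ \min\{1,\varrho(S_{ij},S)\}&\text{if }A_{ij}=1,\end{cases}$$

$$\Phi(S)=(w(S)-1)^2+\sum_{i,j\in S}w_iw_j\,g_S(i,j).$$

*Step 1: the common friends of a typical linked pair have small $\Phi$.* I claim that

$$\sum_{i,j}w_iw_jA_{ij}\Phi(S_{ij})\le17\mathcal E. \tag{4}$$

Write $\mathcal E=\mathcal E_0+\mathcal E_1$, according to the value of $A_{ij}$. Let $\Gamma$ be the weight of the quadruples $(i,j,k,l)$ with $A_{kl}=0$ and the other five pairs linked. In such a quadruple $i,j\in S_{kl}$, so

$$\Gamma\le\sum_{k,l}w_kw_l(1-A_{kl})c_{kl}^2=\mathcal E_0. \tag{5}$$

The terms $(w(S_{ij})-1)^2$ contribute $\mathcal E_1$ to (4). The unlinked pairs in $S_{ij}$ contribute $\Gamma$. What remains is the weighted sum of $\min\{1,\varrho(S_{ij},S_{kl})\}$ over quadruples with all six pairs linked.

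Apply the triangle inequality through $S_{ik}$, and split each of the two symmetric differences into two set differences. The four resulting sums are equal, by permuting indices. Summing over $l\in S_{ij}$ bounds the remainder by

$$4\sum_{i,j,k}w_iw_jw_kA_{ij}A_{ik}A_{jk}\;c_{ij}\min\{1,w(S_{ij}\setminus S_{ik})\}.$$

Here $S_{ij}\setminus S_{ik}=\{l\in S_{ij}:A_{kl}=0\}$. So the terms with $c_{ij}\le2$ total at most $8\Gamma$. Those with $c_{ij}>2$ total at most

$$4\sum_{i,j}w_iw_jA_{ij}c_{ij}^2\,1\{c_{ij}>2\}\le16\mathcal E_1.$$

The left side of (4) is therefore at most $9\mathcal E_0+17\mathcal E_1$.

*Step 2: selection of representatives.* Put $\eta=10^{-4}$, and call $S$ good if $\Phi(S)\le\eta$. A good set has weight in $[0.99,1.01]$.

Let $S$ and $S'$ be good. If $w(S\cap S')<1/2$, then $\varrho(S,S')>0.98$. Otherwise, averaging over pairs in $S\cap S'$ gives a pair with $g_S(i,j)+g_{S'}(i,j)\le8\eta$. This pair is linked, and the triangle inequality gives $\varrho(S,S')\le8\eta$. Because of this gap, the relation $\varrho\le8\eta$ is an equivalence relation on good sets.

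From each class $t$, choose a set $S^t$ minimizing $\Phi$. Write $\Phi_t=\Phi(S^t)$ and

$$L_t=\{(i,j):A_{ij}=1,\ \varrho(S_{ij},S^t)\le1/4\}.$$

The sets $L_t$ are disjoint, since distinct representatives are more than $0.98$ apart. A pair outside $L_t$ has $g_{S^t}\ge1/4$. Hence $L_t$ has weight at least $0.99^2-4\eta>1/2$.

For $(i,j)\in L_t$, the set $S_{ij}$ is either not good or belongs to class $t$. In both cases $\Phi(S_{ij})\ge\Phi_t$. Thus (4) yields

$$\sum_t\Phi_t\le34\mathcal E. \tag{6}$$

*Step 3: trimming.* Define the teams by

$$Q_t=\Big\{i\in S^t:\sum_{j\in S^t}w_j\,g_{S^t}(i,j)\le0.01\Big\}.$$

Markov's inequality gives $w(S^t\setminus Q_t)\le100\Phi_t$. Therefore

$$(w(Q_t)-1)^2\le2\Phi_t+2(100\Phi_t)^2\le4\Phi_t. \tag{7}$$

For $i\in Q_t$, let $L_t(i)=\{k\in S^t:(i,k)\in L_t\}$. This set omits weight at most $0.04$ from $S^t$. If $i,j\in Q_t$, then $L_t(i)\cap L_t(j)$ lies in $S_{ij}$ and has weight at least $0.9$. For fixed $i$, the sets $L_t(i)$ are disjoint. It follows that

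$$c_{ij}\ge0.9\,\mu_{ij}\quad\text{for all }i,j.$$

Whenever $\mu_{ij}>A_{ij}$, this implies $c_{ij}-A_{ij}\ge0.4\mu_{ij}$. Moreover,

$$\sum_{s\ne t}w(Q_s\cap Q_t)^2=\sum_{i,j}w_iw_j\mu_{ij}(\mu_{ij}-1),$$

and only pairs with $\mu_{ij}>A_{ij}$ contribute to the last sum. Hence

$$\sum_{\mu_{ij}>A_{ij}}w_iw_j(A_{ij}-\mu_{ij})^2+\sum_{s\ne t}w(Q_s\cap Q_t)^2\le\frac{2\mathcal E}{0.4^2}\le13\mathcal E. \tag{8}$$

*Step 4: links covered by no team.* It remains to bound the weight of the pairs with $A_{ij}=1$ and $\mu_{ij}=0$. By (4), those for which $S_{ij}$ is not good have weight at most $17\mathcal E/\eta$.

Suppose instead that $S_{ij}$ is good and in class $t$. Then each of $i$ and $j$ has friends of total weight at least $0.9$ in $S^t$. Let $Z_t$ be the set of individuals outside $S^t$ with this property, and put $\zeta=w(Z_t)$. For $k,l\in S^t$,

$$g_{S^t}(k,l)\ge\min\{1,w(S_{kl}\cap Z_t)\}\ge\frac{w(S_{kl}\cap Z_t)}{\max\{1,\zeta\}}.$$

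Also,

$$\sum_{k,l\in S^t}w_kw_l\,w(S_{kl}\cap Z_t)=\sum_{z\in Z_t}w_z\Big(\sum_{k\in S^t}A_{zk}w_k\Big)^2\ge0.81\zeta .$$

Thus $\Phi_t\ge0.81\min\{\zeta,1\}$. Since $\Phi_t\le\eta$, this gives $\zeta\le2\Phi_t$.

The uncovered links of class $t$ have both ends in $S^t\cup Z_t$ and at least one end outside $Q_t$. Their weight is at most $2(1.02)(102\Phi_t)\le210\Phi_t$. Combining this with (6), (7) and (8),

$$K_1(\mathcal Q)\le(170000+214\cdot34+13)\,\mathcal E\le C_0\mathcal E.\qquad∎$$

The next two lemmas concern sequences of single groups, of size $m$, that satisfy Assumption 1 with $d\to\infty$ and $m/d$ bounded. Let $H$ be a symmetric binary $q\times q$ matrix, with ones allowed on the diagonal. Let $\pi$ be a strictly positive probability vector.

Say that the groups *converge to $(H,\pi)$* if they can be split into $q$ classes with the following two properties. The class shares tend to $\pi$. For all but $o(m^2)$ pairs, $A_{ij}=H_{st}$, where $s$ and $t$ are the classes of $i$ and $j$. Put

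$$\delta_s=\sum_tH_{st}\pi_t,\qquad\xi_s=\sqrt{\pi_s/\delta_s},\qquad\tilde H=\operatorname{diag}(\xi)\,H\operatorname{diag}(\xi).$$

Within class $s$, $d_i/m$ converges in mean to $\delta_s$. Hence $\delta_s>0$, and $H$ has no zero row. The matrix $\tilde H$ is similar to a stochastic matrix, so its largest eigenvalue is one. I call the other $q-1$ eigenvalues its remaining eigenvalues.

**Lemma 3.** *Fix $a\ne0$.*

*(i) If the groups converge to $(H,\pi)$, then $F(a)\to0$ if and only if the remaining eigenvalues of $\tilde H$ lie in $\{0,a\}$.*

*(ii) If $F(a)\to0$, then a subsequence converges to some $(H,\pi)$ in which $H$ has distinct rows.*

Part (ii) is a finite form of the known fact that a binary kernel of finite rank is a step function.

**Proof of Lemma 3.** (i) The entries $mN_{ij}$ are bounded and converge in mean to $H_{st}/\sqrt{\delta_s\delta_t}$. So $N$ is within $o(1)$, in Frobenius norm, of the block matrix with entries $H_{st}/(m\sqrt{\delta_s\delta_t})$. That matrix has $q$ eigenvalues converging to those of $\tilde H$, and the rest are zero. The function $t(t-a)$ is Lipschitz on bounded sets. By Hoffman–Wielandt, $F(a)$ converges to the sum of $t^2(t-a)^2$ over the remaining eigenvalues $t$ of $\tilde H$.

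(ii) At most $4T/a^2=O(1)$ eigenvalues of $N$ have absolute value at least $|a|/2$. The squares of the others sum to at most $4F(a)/a^2\to0$. Since $A=D^{1/2}ND^{1/2}$, the matrix $A/m$ is within $o(1)$ of a matrix of rank at most some fixed $k$. Its singular values therefore satisfy

$$\sum_i\sigma_i^2\le1,\qquad\sum_{i>k}\sigma_i^2\to0.$$

Draw $j$ rows and $j$ columns of $A$ independently and uniformly. Let $f_j$ be the probability that the resulting submatrix is nonsingular. Its determinant is an integer, so the Cauchy–Binet formula gives

$$f_j\le E(\det{}^2)=(j!)^2\sum_{i_1<\dots<i_j}\sigma_{i_1}^2\cdots\sigma_{i_j}^2 .$$

Thus $f_{k+1}\to0$, while $f_1\ge d/m$ is bounded away from zero. Along a subsequence, there is a fixed $j\le k$ with $\lim f_j>0$ and $f_{j+1}\to0$.

By averaging, some nonsingular $j\times j$ submatrix $A_{UV}$ becomes singular when bordered by all but $o(m^2)$ choices of a row $x$ and a column $y$. For those choices,

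$$A_{xy}=A_{xV}A_{UV}^{-1}A_{Uy}.$$

Classify individuals by their links to $U\cup V$. There are at most $4^j$ classes, and the right side is constant on each pair of classes.

Pass to a subsequence along which the class shares converge. Absorb the classes of vanishing share into one of the others. The constants on the surviving pairs of classes are binary and symmetric, because $A$ is. Along a further subsequence they form a fixed matrix $H$. Finally, merge classes with identical rows. ∎

**Lemma 4.** *Suppose that $H$ has distinct nonzero rows and that the remaining eigenvalues of $\tilde H$ lie in $\{0,a\}$, with $a\ne0$. Then, up to relabeling, one of the following holds:*

1. *$q=1$ and $H=(1)$;*
2. *$H=I$ and $a=1$;*
3. *$q\ge3$, $H=\mathbf1\mathbf1'-I$, $\pi$ is uniform and $a=-1/(q-1)$;*
4. *$q=2$, $H=\mathbf1\mathbf1'-I$ and $a=-1$;*
5. *$q=2$, the only zero entry of $H$ is $H_{11}$, and $a=-\pi_1$.*

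*Conversely, in each case all remaining eigenvalues equal $a$.*

**Proof of Lemma 4.** The matrices $H$ and $\tilde H$ are congruent. If $a>0$, then $H$ is a Gram matrix. It has no zero row, so its vectors have unit length. An off-diagonal one would make two vectors, and hence two rows, equal. So $H=I$ and $\tilde H=I$, which gives case 1 or 2.

Let $a<0$, so that $H$ has exactly one positive eigenvalue. The next argument is a version, with loops, of Smith's (1970) characterization of complete multipartite graphs. Write $\langle x,y\rangle=x'Hy$. Since $\langle\mathbf1,\mathbf1\rangle>0$, this form is negative semidefinite on $\{x:\langle x,\mathbf1\rangle=0\}$.

Suppose that $H_{st}=0$ for some $s\ne t$, and let $e_s,e_t$ be unit coordinate vectors. The vector

$$x=\frac{e_s}{\langle e_s,\mathbf1\rangle}-\frac{e_t}{\langle e_t,\mathbf1\rangle}$$

lies in that subspace and has $\langle x,x\rangle\ge0$. So $\langle x,x\rangle=0$. By Cauchy–Schwarz, $x$ is orthogonal to the whole subspace, as well as to $\mathbf1$. Thus $Hx=0$. Rows $s$ and $t$ are then proportional and hence equal, a contradiction.

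It follows that $H=\mathbf1\mathbf1'-\operatorname{diag}(z)$ for a binary vector $z$. Since the rows are distinct, at most one $z_s$ is zero. If $q=1$, we are in case 1. If $q\ge2$, the equations $z_sx_s=\sum_tx_t$ have only the zero solution. So $H$ is nonsingular, all remaining eigenvalues equal $a$, and $\tilde H-aI$ has rank one.

The off-diagonal entries of $\tilde H-aI$ are $\xi_s\xi_t$. For $q\ge3$, rank one forces its diagonal entries to be $\xi_s^2$, which means $z_s\xi_s^2=-a$. Hence $z_s=1$ and $\pi_s/(1-\pi_s)=-a$ for every $s$. This is case 3. For $q=2$, we have $a=\operatorname{tr}\tilde H-1$, which gives cases 4 and 5. The converse follows from the same formulas for $\tilde H$. ∎

**Lemma 5** (after Harangi, 2013). *Let $B$ be symmetric and binary with unit diagonal. Put $\alpha=1/(k+1)$ and $\beta=1/k$ for an integer $k\ge1$. For every probability vector $\pi$,*

$$\Psi(\pi):=\sum_{s,t,l}\pi_s\pi_t\pi_lB_{st}B_{sl}(2-B_{tl})-(\alpha+\beta)\,\pi'B\pi\ \ge\ -\alpha\beta .$$

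**Proof of Lemma 5.** Take a minimizer with the smallest support. Suppose that the support contains $s\ne t$ with $B_{st}=1$. Put $e=e_s-e_t$ and $f=Be$, so that $f_s=f_t=0$.

Along the line $\pi+xe$, the form $\pi'B\pi$ is affine in $x$. The cubic sums with factors $B_{st}B_{sl}$ and $B_{st}B_{sl}B_{tl}$ are quadratic in $x$. Their coefficients on $x^2$ are $\sum_l\pi_lf_l^2$ and $3\sum_l\pi_lf_l^2$. So $\Psi$ is concave along this line, and some minimizer has smaller support. This is a contradiction.

Thus $B=I$ on the support, and $\Psi=\sum_s\pi_s^3-(\alpha+\beta)\sum_s\pi_s^2$. With $\pi_s+\pi_t$ fixed, this is affine in $\pi_s\pi_t$. If two positive coordinates differed, their product would be interior to its range. The slope would then be zero, and the support could again be reduced.

Hence $\pi$ is uniform on some number $j$ of points, and $\Psi+\alpha\beta=(1/j-\alpha)(1/j-\beta)\ge0$. ∎

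## C Appendix: Proofs of the Propositions

**Proof of Proposition 1.** *Lower bound.* Let $h=1/(4\kappa\sqrt{1+\Delta})$. For $s=\pm h$, take

$$\lambda=s,\qquad\rho=-s,\qquad\beta_1=-sb_0,\qquad\beta_2=1-sa_0 .$$

Then $\beta_1+\beta_2t=t(1-st)+sp(t)$, and $\lambda\beta_1+\beta_2=(1-st_1)(1-st_2)\ge9/16$.

Let $u=(I+sW)^{-1}\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$ and $\sigma^2=9/(16\kappa)$. Since $\|(I+sW)^{-1}\|\le4\sqrt\kappa/3$, Assumption 2 holds.

Put $X^\circ=D^{-1/2}PD^{1/2}X$. The vector $X-X^\circ$ is constant within groups, so we may choose $\iota\gamma=-(\beta_1+\beta_2)(X-X^\circ)$. Model (1) becomes

$$(I-h^2W^2)(Y-WX^\circ)=(sI+h^2W)\,p(W)X^\circ+\varepsilon .$$

Given $X$, the left side is the same invertible transformation of $Y$ for both values of $s$. The Kullback–Leibler divergence between the two laws of $(Y,X)$ is therefore

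$$\frac{2h^2}{\sigma^2}E\|p(W)X^\circ\|^2=\frac{2h^2}{\sigma^2}\|D^{-1/2}p(N)PD^{1/2}\|_F^2\le\frac{2h^2\kappa\Delta}{\sigma^2}\le\frac14 .$$

By Pinsker's inequality, their total variation distance is below $1/2$. Under one of the two laws, any estimator errs by at least $h$ with probability at least $1/4$. Thus $\mathcal R\ge h^2/4$.

*Upper bound.* The truncated estimator has loss at most 4, so assume $\Delta\ge1$. Below, $C$ denotes constants with the dependence stated in the proposition. Apply $d^{-1/2}PD^{1/2}$ to $Y$, $X$ and $u$, and call the results $y$, $x$ and $v$. Then

$$y=\lambda Ny+\beta_1x+\beta_2Nx+v,\qquad\operatorname{Var}(v\mid X)\preceq\kappa I .$$

Let $z=\hat p(N)x$ be the residual from regressing $N^2x$ on $x$ and $Nx$, and put $\hat\Delta=z'z$. The estimator is $z'y/z'Ny$, truncated to $[-1,1]$ and set to zero if the denominator vanishes. Before truncation, its error is $z'v/z'Ny$.

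If $\hat\Delta>0$, then $\hat p$ is the monic quadratic orthogonal polynomial of the spectral measure of $N$ at $x$. Its zeros $\hat t_1,\hat t_2$ lie in $[-1,1]$. Put $\psi=(1-\lambda\hat t_1)(1-\lambda\hat t_2)\in(0,4]$. The polynomial $t^2-\hat p(t)/\psi$ vanishes at $1/\lambda$ if $\lambda\ne0$, and is affine if $\lambda=0$. Hence, for an affine function $\ell$,

$$\frac{t(\beta_1+\beta_2t)}{1-\lambda t}=\beta_1t+\frac{(\lambda\beta_1+\beta_2)t^2}{1-\lambda t}=\ell(t)+\frac{\lambda\beta_1+\beta_2}{\psi}\,\frac{\hat p(t)}{1-\lambda t}.$$

Since $z$ is orthogonal to $x$ and $Nx$,

$$z'Ny=\frac{\lambda\beta_1+\beta_2}{\psi}\,z'(I-\lambda N)^{-1}z+z'N(I-\lambda N)^{-1}v .$$

The first term has absolute value at least $\hat\Delta/16$. Given $X$, the second term and $z'v$ have mean zero and variance at most $C\hat\Delta$. By Chebyshev's inequality, $|z'Ny|\ge\hat\Delta/32$ except with conditional probability at most $C/\hat\Delta$. Thus

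$$E[(\hat\lambda-\lambda)^2\mid X]\le C/\hat\Delta .$$

It remains to compare $\hat\Delta$ with $\Delta$. Let $\bar\tau$ be the mean of the $\tau_i$, and put $\nu=\sum_i(\tau_i-\bar\tau)^2$. The polynomials

$$p_0=(n-\bar r)^{-1/2},\qquad p_1(t)=(t-\bar\tau)/\sqrt\nu,\qquad p_2=p/\sqrt\Delta$$

are orthonormal for the counting measure of the $\tau_i$. We have $\Delta\le n-\bar r$ and $\Delta\le\sum_i(\tau_i-\bar\tau)^4\le4\nu$. So each $p_j^2$ is at most $16/\Delta$ on $[-1,1]$.

Define the $3\times3$ matrix $G$ by $G_{jl}=x'p_j(N)p_l(N)x$. Since $E(xx')=PDP/d\succeq P$, we have $EG\succeq I$. Each $G_{jl}$ is a quadratic form in the centered $X_i$, so

$$\operatorname{Var}(G_{jl})\le C\sum_ip_j(\tau_i)^2p_l(\tau_i)^2\le C/\Delta .$$

Hence $G\succeq I/2$ with probability at least $1-C/\Delta$. The monic polynomial $\hat p$ has coefficient $\sqrt\Delta$ on $p_2$, so $\hat\Delta\ge\Delta/2$ on that event. The risk is therefore at most $C/\Delta$. ∎

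**Proof of Proposition 2.** We have

$$\|N^2-aN\|_F^2=\sum_{i,j}w_iw_j(c_{ij}-aA_{ij})^2 .$$

Apply Lemma 2 with the weights $w_i/a$. Its $\mathcal E$ equals $a^{-4}\|N^2-aN\|_F^2$, and its $K_1$ equals $a^{-2}K_a$. This proves the first inequality in (2).

For the second, let $M$ have columns $D^{-1/2}1_{Q_t}$. Then

$$K_a(\mathcal Q)=\|N-MM'\|_F^2+\|M'M-aI\|_F^2 .$$

The nonzero eigenvalues of $MM'$ are eigenvalues of $M'M$. By Hoffman–Wielandt, the squared distances from the eigenvalues of $N$ to $\{0,a\}$ sum to at most $2K_a(\mathcal Q)$. For $|t|\le1$, $|t(t-a)|$ is at most twice the distance from $t$ to $\{0,a\}$. This proves (2).

Finally, $\|N^2-aN\|_F^2=F(a)+\bar r(1-a)^2$. Together with Lemma 1, this gives (3). ∎

**Proof of Proposition 3.** *Part 1.* For $a=0$, the claim follows from Assumption 1 and the identity

$$F(0)=\|N^2-(I-P)\|_F^2=\sum_r\sum_{i,j\in V_r}w_iw_j(c_{ij}-d_id_j/v_r)^2 .$$

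Fix $a\ne0$. Write $F(a)=\sum_rF_r$, where $F_r\le4m_r/d$ is the contribution of group $r$. Assign a cost to each option that the definition of type $a$ allows for group $r$:

- discarding the group costs $m_r/d$;
- turning it into an allowed complete, multipartite or core–periphery group costs the number of changed links divided by $d^2$;
- when $a>0$, a list of teams costs $K_a$, computed within the group.

Let $\phi_r\le m_r/d$ be the infimum of these costs. The sequence is of type $a$ exactly when $\sum_r\phi_r=o(n/d)$.

I claim that, for every sequence of single groups satisfying Assumption 1 with $d\to\infty$,

$$F_r=o(m_r/d)\iff\phi_r=o(m_r/d). \tag{9}$$

This claim suffices. It implies that for each $\epsilon>0$ there is $\epsilon'>0$ such that, for all large $d$, $F_r\le\epsilon'm_r/d$ implies $\phi_r\le\epsilon m_r/d$. The same holds with $F_r$ and $\phi_r$ exchanged. Summing over groups gives

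$$\sum_r\phi_r\le\frac{\epsilon n}d+\frac{F(a)}{\epsilon'},\qquad F(a)\le\frac{\epsilon n}d+\frac4{\epsilon'}\sum_r\phi_r ,$$

which proves part 1.

To prove (9), drop the index $r$. It is enough to prove each implication along a further subsequence of any given subsequence. We may therefore assume that $m/d$ is bounded or tends to infinity.

*Case 1: $m/d$ is bounded.* Suppose that $F\to0$. By Lemma 3, a subsequence converges to one of the five limits in Lemma 4. Limits 1, 3, 4 and 5 are the complete, balanced multipartite, bipartite and core–periphery groups allowed for this $a$. Adjusting class sizes by $o(m)$ changes $o(m^2)$ links, so $\phi\to0$. In limit 2, take the classes as teams. They are disjoint and their weights tend to $\pi_s/\delta_s=1=a$. So $K_a\to0$, and again $\phi\to0$.

Conversely, suppose that $\phi\to0$. Along a subsequence, one kind of option has cost tending to zero, and it is not discarding. If it is a list of teams, (2) gives $F\to0$. Otherwise a further subsequence converges to limit 1, 3, 4 or 5. In the bipartite case both limiting shares are positive, because the group has at least $md/2$ links. Lemmas 3(i) and 4 then give $F\to0$.

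*Case 2: $m/d\to\infty$ and $a>0$.* Completing the group has a cost of order $m^2/d^2$. So $\phi=o(m/d)$ if and only if $K(a)=o(m/d)$. Since $\|N^2-aN\|_F^2=F+(1-a)^2$, inequality (2) shows that this is equivalent to $F=o(m/d)$.

*Case 3: $m/d\to\infty$ and $a<0$.* Here neither side of (9) can hold. The entries of $N$ are nonnegative, so Cauchy–Schwarz gives

$$0\le\operatorname{tr}N^3=1+a(T-1)+\sum_i\tau_i^2(\tau_i-a)\le1-|a|(T-1)+\sqrt{TF}.$$

As $T$ is of order $m/d\to\infty$, this rules out $F=o(m/d)$.

If $\phi=o(m/d)$, some allowed group differs from the given one in $o(md)$ links. It then has $O(md)=o(m^2)$ links. The only possibility is a complete bipartite group whose smaller part has size $O(d)$. Only $O(d^2)=o(md)$ links of the given group touch that part, and all its other links must be deleted. It has at least $md/2$ links, which is a contradiction. This proves (9).

*Part 2.* If $\Delta=o(n/d)$, Lemma 1 gives $F(a^*)=o(n/d)$. Every subsequence has a further subsequence along which $a^*\to a\in[-1,1]$. Along it,

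$$F(a)\le2F(a^*)+2(a-a^*)^2T=o(n/d),$$

so part 1 applies. Conversely, $\Delta\le F(a)=o(n/d)$ along any subsequence of type $a$. If every subsequence contains such a subsequence, then $d\Delta/n\to0$.

*Part 3.* By part 2, no subsequence is weakly identified, so $\liminf d\Delta/n>0$. Since $\Delta\le n/d$ and $n/d\ge1$, Proposition 1 gives the result. ∎

**Proof of Proposition 4.** Put $\theta_j=(d/n)\operatorname{tr}N^j$. Then $\theta_2=1$, $\theta_3\to\chi$ and $\theta_4\le1$. Lemma 1 and $\bar r=o(n/d)$ give

$$d\Delta/n=\theta_4-\theta_3^2+o(1).$$

This proves the upper bound.

For the lower bound, split $\operatorname{tr}A^4=\sum_{i,j}|S_{ij}|^2$ into linked and unlinked pairs. Bound the unlinked part from below by (5) with unit weights. This yields

$$\theta_4\ge\frac1n\sum_i\frac1{d^3}\sum_{s,t,l}A_{st}A_{sl}(2-A_{tl}),\qquad\theta_3=\frac1n\sum_i\frac1{d^2}\sum_{s,t}A_{st},$$

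where $s,t,l$ range over the friends of $i$. Replacing $A$ by $A+I$ in the inner averages changes them by $O(1/d)$. Lemma 5 with uniform $\pi$ gives

$$\theta_4\ge(\alpha+\beta)\theta_3-\alpha\beta-O(1/d).$$

Hence $\liminf d\Delta/n\ge(\beta-\chi)(\chi-\alpha)$.

For attainment, use Example 1 with $k$ slopes and $q=1+(k+1)k!\,\ell$, and with $k+1$ slopes and $q=1+k\,k!\,\ell$. Let $\ell\to\infty$. The two networks have the same degree. From their eigenvalues, $(\theta_3,\theta_4)$ tends to $(\beta,\beta^2)$ for the first and to $(\alpha,\alpha^2)$ for the second.

Form one group from disjoint copies of the two networks, with limiting population shares $\omega$ and $1-\omega$, where $\omega\beta+(1-\omega)\alpha=\chi$. Then

$$\theta_4-\theta_3^2\to\omega(1-\omega)(\beta-\alpha)^2=(\beta-\chi)(\chi-\alpha).\qquad∎$$
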